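# Vicious walkers and the Ising model on non-orientable random surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The positions of $N$ Brownian motions conditioned not to collide during $(0,T]$ cross over from GUE to GOE statistics. Their moments are sums over Möbius graphs, with weight $\gamma=t/(2T-t)$ for each twisted ribbon. We study the cumulants of the fourth power sum of the positions, which count quadrangulations of all closed surfaces. The twist weight is an Ising interaction whose spins are the local orientations of the squares. For $0<t<T$ we solve this model exactly and find the asymptotic weight of quadrangulations with $n$ squares on each fixed surface, orientable or not. The surfaces undergo a sharp transition at $t_c=2T/5$. Given an even Euler characteristic $\chi\le0$, a large surface is orientable with probability tending to 1 for $t<t_c$, and to explicit smaller constants for $t=t_c$ and $t>t_c$. For $\chi=0$ these constants are $1/5$ and $1/13$. At $t_c$ every surface carries the KPZ power $n^{-7\chi/6-1}$, and the non-orientable amplitudes obey a Riccati equation driven by the $(3,4)$ string equation. For $\chi=0$ we also obtain the transition profile in a time window of width $n^{-1/3}$.

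## I. INTRODUCTION

Non-colliding Brownian motions, called vicious walkers after Fisher [1], are a basic link between statistical physics and random matrices. Suppose that $N$ walkers leave the origin together and avoid each other during $(0,T]$. Katori and Tanemura [2] showed that their positions at time $t$ are distributed as the eigenvalues of the Pandey–Mehta ensemble [3]. This ensemble passes from the Gaussian unitary ensemble (GUE) at $t\to0$ to the Gaussian orthogonal ensemble (GOE) at $t=T$.

Katori and Komatsuda [4] gave this passage a topological form. They expanded each moment of the positions in gluings of one polygon by ribbons, the Möbius graphs of [5]. A twisted ribbon has weight $\gamma=t/(2T-t)$, so non-orientable surfaces gain weight as time goes on. They also noted that such moments do not reach the random surfaces of two-dimensional gravity, which are made of many polygons. This leaves open what the GUE-to-GOE transition means for a large random surface, and at what time the surface ceases to be orientable.

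The two ends of the time interval are well understood. Maps on each closed surface were counted asymptotically by Bender, Canfield and Gao [6]. For the GOE, Brézin–Neuberger and Harris–Martinec [7] found that the non-orientable contributions are governed by an equation coupled to Painlevé I. Garoufalidis and Mariño [8] wrote it as a Riccati equation and conjectured its combinatorial meaning, which was established by integrable methods [9].

A second line of work concerns the Ising model on *orientable* random surfaces. It was solved on the sphere by Kazakov and Boulatov [10], and its critical point was linked to the $(3,4)$ string equation in [11]. Duits, Hayford and Lee [12] recently proved this link for the two-matrix integral. Recursions in all genera for cubic maps are given in [13]. We know of no corresponding solution on all non-orientable surfaces.

In the present paper we show that these two subjects meet at intermediate times. For gluings of many squares, $\gamma$ is the Boltzmann weight of an Ising model whose spins are the orientations of the squares, and time plays the role of temperature. We obtain three results for $0<t<T$.

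1. Closed difference equations determine the weights of quadrangulations on all non-orientable surfaces (Theorem 1).
2. The asymptotic weights are explicit on every fixed surface (Theorem 2). They show a sharp orientability transition at $t_c=2T/5$. At $t_c$ they have the exponent predicted by Knizhnik–Polyakov–Zamolodchikov (KPZ) scaling [14] for central charge $1/2$.
3. For the torus and the Klein bottle, the whole transition is described by a $3/2$-stable distribution function (Theorem 3).

The orientable part of Theorem 2 is the zero-field case of a long-standing prediction recorded in [12]. We derive it because the rest depends on it. The new content concerns the non-orientable surfaces.

The main step is an operator identity. The skew form that describes the walkers is inverse to $Q^*-Q$, where $Q$ is the recurrence operator of Kazakov's two-matrix model and $Q^*$ is its adjoint. This is an analogue of the relation between orthogonal and unitary ensembles used in [7,15].

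The paper is organized as follows. Section II defines the model and states the results. Section III derives the exact equations and works out the lowest genera. Section IV proves the asymptotic formulas, Sec. V treats the transition window, and Sec. VI contains remarks. Appendix A expands the difference equations at the singular point, and Appendix B proves that no amplitude vanishes.

## II. VICIOUS WALKS AND RANDOM SURFACES

### A. Graphical expansion

Throughout, $0<t<T$ and
$$\gamma=\frac{t}{2T-t}\in(0,1),\qquad \kappa=1-\gamma^2 .$$
Let $x_1,\dots,x_N$ be the positions at time $t$, in units of $\sqrt{t(2T-t)/2T}$. We use two facts from [2–4]. First, the $x_j$ are distributed as the eigenvalues of a centered Gaussian Hermitian matrix with
$$\langle H_{j\ell}H_{mn}\rangle=\delta_{jn}\delta_{\ell m}+\gamma\,\delta_{jm}\delta_{\ell n}. \tag{1}$$
Second, for even $N$ their symmetric density is proportional to
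$$\prod_{j<k}(x_k-x_j)\prod_j e^{-x_j^2/2(1+\gamma)}\;{\rm Pf}\big[\Theta(x_k-x_j)\big],\qquad \Theta(x)=\int_0^x e^{-\gamma y^2/2\kappa}dy. \tag{2}$$

Consider the formal power series in $g$
$$Z_N=\Big\langle\exp\Big(\frac g4\sum_jx_j^4\Big)\Big\rangle .$$
Its logarithm generates the cumulants of $\sum_j x_j^4$. By (1) and the Wick formula, it is a sum over connected gluings of $n$ labeled squares with labeled corners. The corner labels orient each square, and a ribbon is *twisted* if the orientations on its two sides disagree. A gluing with $V$ vertices and $\varphi$ twisted ribbons contributes $g^nN^V\gamma^\varphi/(4^nn!)$. Its Euler characteristic is $\chi=V-n$, and we put $h=2-\chi$.

Let $E_h(n)$ be the sum of $\gamma^\varphi/(4^nn!)$ over the orientable gluings with given $n$ and $h$. Let $\tilde E_h(n)$ be the same sum over the non-orientable ones. Then $\log Z_N=F(N)+\tilde F(N)$, where
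$$F=\sum_{n,h}E_h(n)g^nN^{n+2-h},\qquad \tilde F=\sum_{n,h}\tilde E_h(n)g^nN^{n+2-h}. \tag{3}$$

For a fixed quadrangulation, summing over labels amounts to choosing an orientation of each face, with a factor $\gamma$ for each edge of disagreement. On an orientable surface this is the ferromagnetic Ising model on the faces. On a non-orientable surface it is the Ising model whose spin changes sign along every orientation-reversing loop.

### B. Main results

Put $s=\kappa^2gN$ and
$$z=\frac s\kappa\,e^{2[F(N+1)-2F(N)+F(N-1)]},\qquad u=\frac1{1-\gamma}\Big(\frac{\kappa z}s\Big)^{1/2}e^{\tilde F(N+1)-\tilde F(N-1)}. \tag{4}$$
We write $z_j$ for $z(N+j)$, and similarly for other functions of $N$. Define the series $v$ by
$$v=1-(zv)_{-1}-zv-(zv)_1, \tag{5}$$
and put $a=v-\gamma$ and $b=\gamma z$.

**Theorem 1.** *As power series in $g$ with coefficients polynomial in $N$,*
$$s=zv^2-\gamma^2z+\gamma^2z\,(z_{-2}z_{-1}+z_{-1}z_1+z_1z_2), \tag{6}$$
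$$1-a\,u+a_1b_1\,uu_2-b_1b_2b_3\,uu_2u_4=0. \tag{7}$$

Equations (5) and (6) are the known equations of the two-matrix model [10,12,16]. Equation (7) is new. Together they determine $z$, $u$ and hence $\tilde F$, order by order in $g$.

The value $\gamma=1/4$ corresponds to $t_c=2T/5$. Define constants $\beta,s_c,A$ and a differential expression $\mathcal S$ by the following table.

| | $t<t_c$ | $t=t_c$ | $t>t_c$ |
|---|---|---|---|
| $\beta$ | $5/4$ | $7/6$ | $5/4$ |
| $s_c$ | $\frac{3-8\gamma^2}{36}$ | $\frac5{72}$ | $\frac29\sqrt\gamma(1-\sqrt\gamma)^2(2+\sqrt\gamma)$ |
| $A$ | $\frac{4(3-8\gamma^2)}{3(1-16\gamma^2)}$ | $\frac52$ | $\frac{2+\sqrt\gamma}{3(2\sqrt\gamma-1)}$ |
| $\mathcal S[p]$ | $p^2-\frac23p''$ | $p^3-\frac32pp''-\frac34p'^2+\frac16p''''$ | $p^2-\frac13p''$ |

Let
$$\hat p(y)=\sum_{k\ge0}\hat p_k\,y^{2\beta-2-2k\beta},\qquad \hat w(y)=\sum_{k\ge0}\hat w_k\,y^{\beta-1-k\beta}$$
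be the unique formal solutions, with $\hat p_0=1$ and $\hat w_0=-\sqrt{3/2}$, of
$$\mathcal S[\hat p]=y,\qquad \hat w^2-2\,\frac{d\hat w}{dy}=\frac32\,\hat p. \tag{8}$$
The first equation is the $(3,4)$ string equation at $t_c$, and Painlevé I otherwise.

**Theorem 2.** *Fix $t\in(0,T)$ and $h$. Put $\chi=2-h$ and $\mu=\kappa^2/s_c$. As $n\to\infty$ the following hold, and all prefactors are strictly positive.*

*(i) For even $h\ge0$,*
$$E_h(n)\sim\frac{-\hat p_{h/2}}{2\Gamma(2-\beta\chi)}\,A^{(\beta-1)\chi}\,\mu^n\,n^{-\beta\chi-1}.$$

*(ii) For $t\ge t_c$ and $h\ge1$,*
$$\tilde E_h(n)\sim\frac{\hat w_{h-1}}{\Gamma(1-\beta\chi)}\,A^{(\beta-1)\chi}\,\mu^n\,n^{-\beta\chi-1}.$$

*(iii) For $t<t_c$ and fixed $k\ge0$, with $\omega_c=\sqrt{(3-4\gamma)/(3-12\gamma)}$,*
$$\tilde E_{2k+1}(n)\sim\tfrac32(\omega_c-1)\,n\,E_{2k}(n),\qquad \tilde E_{2k+2}(n)\sim\tfrac34(\omega_c-1)(2\omega_c-1)\,n^2E_{2k}(n).$$

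For even $h\ge2$, let $\Pi_h(n)=E_h(n)/[E_h(n)+\tilde E_h(n)]$. This is the probability that a connected gluing with given $n$ and $h$, chosen with weight $\gamma^\varphi$, is orientable. Theorem 2 gives the transition at once.

**Corollary.** *Fix an even $h\ge2$. For $t<t_c$, the quantity $1-\Pi_h(n)$ is of exact order $n^{-1/2}$. For $t_c\le t<T$,*
$$\lim_{n\to\infty}\Pi_h(n)=\Big[1+2(1-\beta\chi)\frac{\hat w_{h-1}}{|\hat p_{h/2}|}\Big]^{-1}\in(0,1).$$
*This limit does not depend on $t$ for $t>t_c$.*

For $h=2$ the three limits are $1,\ 1/5,\ 1/13$. For $h=4$ they are $1,\ 11/179,\ 7/607$.

To describe the transition itself, define
$$I(\sigma)=\frac1{2\pi i}\int_{\infty e^{-i\pi/3}}^{\infty e^{i\pi/3}}e^{\eta^3-\sigma\eta^2}\frac{d\eta}\eta,\qquad \varrho(\sigma)=e^{4\sigma^3/27}\frac{I(\sigma)}{I(-\sigma)},$$
where the contour passes to the right of $0$.

**Theorem 3.** *Let $t$ depend on $n$ so that $\frac{75}{16}(2n/5)^{1/3}(t-t_c)/T\to\sigma\in\mathbb R$. Then*
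$$\Pi_2(n)\to\frac{1+2\varrho(\sigma)}{13+2\varrho(\sigma)}.$$
*The right side tends to $1$ as $\sigma\to-\infty$, equals $1/5$ at $\sigma=0$, and tends to $1/13$ as $\sigma\to+\infty$.*

## III. EXACT EQUATIONS

### A. Orientable gluings

A connected gluing is orientable exactly when its squares can be given signs so that the twisted ribbons are those joining opposite signs. There are then two such choices of signs. Reversing the corner labels of the negative squares removes all twists. This gives a bijection between signed orientable gluings and untwisted gluings with arbitrary signs. Hence
$$e^{2F(N)}=\big\langle e^{g({\rm tr}H_1^4+{\rm tr}H_2^4)/4}\big\rangle,$$
where $H_1,H_2$ are GUE matrices with unit variance and correlation $\gamma$.

On polynomials with coefficients in $\mathbb R[[g]]$, define the symmetric form
$$(f,k)=\frac1{2\pi\sqrt\kappa}\iint f(x)k(y)\exp\Big\{-\frac{x^2+y^2-2\gamma xy}{2\kappa}+\frac g4(x^4+y^4)\Big\}dx\,dy .$$
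Let $q_n$ be its monic orthogonal polynomials, and put $d_n=(q_n,q_n)$ and $f_n=d_n/d_{n-1}$. At $g=0$ the $q_n$ are Hermite polynomials and $d_n=n!\gamma^n$. Thus they exist as formal series, and $q_n$ has the parity of $n$. Mehta's formula [16] states that
$$e^{2F(N)}=\prod_{n<N}\frac{d_n}{n!\gamma^n}. \tag{9}$$
Consequently $b(n)=\gamma z(n)=\kappa gf_n$.

Let $Q$ be multiplication by $x$. Integration by parts shows that its adjoint satisfies
$$\gamma Q^*=Q-\kappa gQ^3-\kappa\,\partial_x. \tag{10}$$
So $Q^*$ raises degrees by at most three. Orthogonality and parity then give
$$Qq_n=q_{n+1}+R_nq_{n-1}+S_nq_{n-3},$$
$$Q^*q_n=f_nq_{n-1}+\frac{R_{n+1}}{f_{n+1}}q_{n+1}+\frac{S_{n+3}}{f_{n+1}f_{n+2}f_{n+3}}q_{n+3},$$
where terms containing a polynomial of negative index are absent. Comparing coefficients in (10), we find
$$\gamma S_n=-\kappa gf_nf_{n-1}f_{n-2},\qquad \gamma R_n/f_n=1-\kappa g(R_{n-1}+R_n+R_{n+1}),$$
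$$\kappa n=R_n-\gamma f_n-\kappa g\big[R_n(R_{n-1}+R_n+R_{n+1})+S_n+S_{n+1}+S_{n+2}\big].$$
Since $z(0)=0=R_0$, the second relation identifies $\gamma R_n/f_n$ with $v(n)$, so that $\kappa gR_n=z(n)v(n)$. The third relation, multiplied by $\kappa g$, is (6) at $N=n\ge3$. Each coefficient in $g$ is a polynomial in $N$, so (6) holds identically.

### B. Non-orientable gluings

Put $\rho(x)=\exp\{-x^2/2(1+\gamma)+gx^4/4\}$ and define the skew form
$$[f,k]=\frac1{2\pi\sqrt\kappa}\iint f(x)k(y)\rho(x)\rho(y)\,\Theta(y-x)\,dx\,dy .$$
Write the Vandermonde product in (2) as $\det[q_{i-1}(x_j)]$. De Bruijn's formula [17] then shows that $Z_{2m}$ is a constant times ${\rm Pf}\big([q_i,q_j]\big)_{0\le i,j<2m}$. The skew form vanishes on polynomials of equal parity. Therefore
$$Z_{2m}=\frac{\det(K_{ij})_{0\le i,j<m}}{\det(K_{ij})_{0\le i,j<m}\big|_{g=0}},\qquad K_{ij}=[q_{2i},q_{2j+1}]. \tag{11}$$

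Let $Dk=-\rho^{-1}\partial_x(\rho k)$. We integrate by parts in $y$ and use
$$\frac{x^2+y^2}{2(1+\gamma)}+\frac{\gamma(x-y)^2}{2\kappa}=\frac{x^2+y^2-2\gamma xy}{2\kappa}.$$
Together with (10), this gives the two identities that drive the solution:
$$[f,Dk]=(f,k),\qquad \kappa D=\gamma(Q^*-Q). \tag{12}$$

Write $\kappa Dq_{2j}=\sum_kM_{kj}q_{2k+1}$. By (12) and Sec. III A, the only nonzero entries of $M$ are
$$M_{j+1,j}=-\kappa g,\quad M_{jj}=a(2j+1),\quad M_{j-1,j}=-f_{2j}\,a(2j),\quad M_{j-2,j}=\kappa gf_{2j}f_{2j-1}f_{2j-2}.$$
Moreover $\sum_kK_{ik}M_{kj}=\kappa d_{2i}\delta_{ij}$.

Let $M_{[m,L)}$ be the principal submatrix with indices $m,\dots,L-1$. The matrix $M_{[0,L)}$ is an invertible upper triangular matrix plus a subdiagonal of order $g$. By the Neumann series, the $(L-1,j)$ entry of its inverse is $O(g^{L-1-j})$. Truncating the product $KM$ at size $L$ changes only its last column, by $O(g)$. Hence, for $i,j<L$,
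$$K_{ij}=\kappa d_{2i}\big(M_{[0,L)}^{-1}\big)_{ij}+O(g^{L-j}).$$
Jacobi's identity for the minors of an inverse matrix now gives, coefficientwise in $g$,
$$Y_m:=\frac{\det(K_{ij})_{0\le i,j<m}}{\prod_{i<m}\kappa d_{2i}}=\lim_{L\to\infty}\frac{\det M_{[m,L)}}{\det M_{[0,L)}}.$$
Expand the numerator on the right along its first row. With $N=2m+1$, the result is
$$Y_m=a\,Y_{m+1}-a_1b_1\,Y_{m+2}+b_1b_2b_3\,Y_{m+3}. \tag{13}$$

At $g=0$ we have $Y_m=(1-\gamma)^{-m}$. Thus (11) gives
$$Y_m=(1-\gamma)^{-m}Z_{2m}\prod_{i<m}\frac{(2i)!\gamma^{2i}}{d_{2i}}.$$
Inserting $Z=e^{F+\tilde F}$ and (9), we obtain $Y_{m+1}/Y_m=u(2m+1)$. Dividing (13) by $Y_m$ proves (7) for all odd $N$, and hence identically. This proves Theorem 1. ∎

### C. An example: the surfaces with $\chi\ge0$

Put $\epsilon=\kappa^2g$, so that $s=\epsilon N$. Then (3) reads
$$F=\sum_h\epsilon^{h-2}F^{(h)}(s),\qquad F^{(h)}(s)=\sum_nE_h(n)\kappa^{-2n}s^{n+2-h},$$
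and similarly for $\tilde F$. By (4), $z$ and $u$ are power series in $s$ and $\epsilon$, and $z$ is even in $\epsilon$. We write $z^{(k)}$ for the coefficient of $\epsilon^k$ in $z$, and likewise for other series. From now on a prime denotes $\partial_N=\epsilon\partial_s$, and shifts are expanded by Taylor's formula.

Put $r=z/(1+3z)$. Equation (5) gives $v=(1-r'')/(1+3z)+\cdots$, and (6) becomes
$$s=X(z)-\frac{2z\,r''}{(1+3z)^2}+3\gamma^2z\,(2zz''+z'^2)+\cdots. \tag{14}$$
The dots stand for terms with at least four primes, and
$$X(z)=\frac z{(1+3z)^2}-\gamma^2z+3\gamma^2z^3,\qquad X_z=\frac{(1-3z)\,[1-\gamma^2(1+3z)^4]}{(1+3z)^3}.$$
So $\zeta(s):=z^{(0)}$ is the inverse function of $X$, and $2\partial_s^2F^{(0)}=\log(\kappa\zeta/s)$.

**The torus.** At order $\epsilon^2$, Eq. (14) gives
$$z^{(2)}/\zeta=\partial_s\big[\big((1+3\zeta)^{-4}-3\gamma^2\zeta\big)(\partial_s\zeta)^2\big].$$
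By (4), the left side equals $2\partial_s^2F^{(2)}+\frac1{12}\partial_s^2\log(\kappa\zeta/s)$. We integrate twice, using $E_2(1)=1/4$ and
$$\frac{(1+3z)^{-4}-3\gamma^2z}{X_z}=\frac1{(1+3z)[1-\gamma^2(1+3z)^4]}+\frac{3z}{1-9z^2}.$$
This gives the torus formula (cf. [18])
$$F^{(2)}=-\frac1{24}\log\frac{\zeta\,(1-3\zeta)^2\,[1-\gamma^2(1+3\zeta)^4]}{s\,(1+3\zeta)^2}. \tag{15}$$

**The projective plane and the Klein bottle.** Put $\bar a=(1+3z)^{-1}-\gamma$, and define functions of $z$ by
$$\omega=\Big(\frac{\bar a+b}{\bar a-3b}\Big)^{1/2}=\Big(\frac{1-\gamma(1-z)(1+3z)}{1-\gamma(1+3z)^2}\Big)^{1/2},\qquad \lambda=\frac{\omega-1}{\omega+1},$$
$$U=\lambda/b,\qquad \Lambda=-\log(1-\lambda)-\tfrac12\log(1+\lambda).$$
Then $\theta:=\bar a/b$ equals $\lambda+1+\lambda^{-1}$. Without derivative terms, (7) factors as
$$(1-bu)\,[1-(\bar a-b)u+b^2u^2]=0,$$
and $U$ is the root that is finite at $z=0$.

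Now let $z(N)$ be arbitrary and put $u=U(z)(1+k)$, where $k$ carries one prime. The terms of (7) with one prime cancel if and only if
$$(\theta\lambda-2\theta\lambda^2+3\lambda^3)\,k=\lambda^2\theta'+2\theta\lambda\lambda'-6\lambda^2\lambda' .$$
This simplifies to $(1-\lambda)^2(1+\lambda)k=(1-\lambda)(1+3\lambda)\lambda'$, that is, $k=2\Lambda(z)'$. Therefore
$$u^*=U(z)\,[1+2\Lambda(z)'] \tag{16}$$
solves (7) up to terms with at least two primes. The same calculation shows that the coefficient of $\epsilon^k$ in (7), for $k\ge1$, contains $u^{(k)}$ only through $Ju^{(k)}$, where
$$J=-(1-\lambda)^2(1+\lambda)/U\quad\text{at } z=\zeta. \tag{17}$$
Inserting (16) in (4), we obtain
$$2\partial_s\tilde F^{(1)}=\log[(1-\gamma)U(\zeta)]-\tfrac12\log(\kappa\zeta/s),\qquad \tilde F^{(2)}=\Lambda(\zeta). \tag{18}$$

For one square, (18) gives $4\tilde E_1(1)=4\gamma+\gamma^2$ and $4\tilde E_2(1)=2\gamma+2\gamma^2$. These are the twisted terms of the fourth moment in [4]. For two squares it gives $32\tilde E_2(2)=144\gamma+232\gamma^2+128\gamma^3+40\gamma^4$.

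## IV. CALCULATION OF THE ASYMPTOTICS

### A. The dominant singularity

The first positive zero of $X_z$ is
$$z_c=\min\{1/3,\ (\gamma^{-1/2}-1)/3\},$$
and $X(z_c)=s_c$. The function $X-s_c$ vanishes there to order $\nu$, where $\nu=3$ if $\gamma=1/4$ and $\nu=2$ otherwise. Note that $\beta=1+1/(2\nu)$.

In the disc $|z|<z_c$ we have $|\gamma(1+3z)^2|<1$ and $|\gamma(1-z)(1+3z)|<1$. Hence $X_z\ne0$, ${\rm Re}\,\omega>0$ and $|\lambda|<1$ there. The functions $U$ and $\Lambda$ are holomorphic in this disc, and $U$ has no zero in it.

The series $\zeta=(s/\kappa)\exp(2\partial_s^2F^{(0)})$ has positive coefficients. It continues analytically along $[0,s_c)$, and its derivative blows up at $s_c$. By Pringsheim's theorem its radius of convergence is $s_c$, and $\zeta(s_c)=z_c$. Positivity gives $|\zeta(s)|<z_c$ for $|s|\le s_c$, $s\ne s_c$. By the inverse function theorem, $\zeta$ continues across every point of $|s|=s_c$ other than $s_c$.

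Put $y=A(1-s/s_c)$ and $B=A/s_c$, so that a prime equals $-B\epsilon\,\partial_y$. Let $\mathcal A$ be the ring of functions that are holomorphic on $\{|s|\le s_c\}\setminus\{s_c\}$ and have, near $s_c$, a convergent Laurent expansion in $y^{1/2\nu}$ with finitely many negative powers. It contains $\zeta$, $U(\zeta)$ and $\log(\kappa\zeta/s)$. The functions $1+3\zeta$, $X_z(\zeta)$, $U(\zeta)$ and (17) are units of $\mathcal A$.

Suppose that $f\in\mathcal A$ has leading singular term $Cy^{-\alpha}$, with $\alpha\notin\{0,-1,-2,\dots\}$. The transfer theorem (Ch. VI of [19]) gives
$$[s^n]f\sim CA^{-\alpha}s_c^{-n}n^{\alpha-1}/\Gamma(\alpha). \tag{19}$$

To control all orders in $\epsilon$ at once, we give the monomial $\epsilon^ky^{m/2\nu}$ the *weight* $m+(2\nu+1)k$. We write $f=O_d$ if $f\in\mathcal A[[\epsilon]]$ and all its monomials have weight at least $d$. Weights add under multiplication, and a prime raises the weight by one. In particular, a Taylor expansion of a shift is also an expansion in weight.

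**Lemma.** *Let $f$ solve an equation $\mathcal G[f]=0$, with $f^{(0)}\in\mathcal A$. Suppose that for $k\ge1$ the coefficient of $\epsilon^k$ in $\mathcal G[f]$ is $Jf^{(k)}$ plus an expression in $f^{(0)},\dots,f^{(k-1)}$. Here $J$ depends only on $f^{(0)}$ and is a unit of $\mathcal A$ whose leading term has weight $j$. Let $f^*\in\mathcal A[[\epsilon]]$ satisfy $e_0:=f^{(0)}-f^{*(0)}=O_d$. If $\mathcal G[f^*+e]=O_{d+j}$ for every $e=O_d$ with $e^{(0)}=e_0$, then $f=f^*+O_d$.*

*Proof.* Let $e$ be the part of $f-f^*$ of order less than $k$ in $\epsilon$, and assume inductively that $e=O_d$. The coefficient of $\epsilon^k$ in $\mathcal G[f]=0$ reads
$$J\,(f-f^*)^{(k)}+\mathcal G[f^*+e]^{(k)}=0 .$$
Hence $\epsilon^k(f-f^*)^{(k)}=O_d$. ∎

### B. Orientable surfaces

Write $z=z_c(1-p)$. Appendix A shows that, for any $p=O_2$, the right side of (6) minus $s$ equals
$$B^{-1}\big(y-\mathcal S[p]\big)+O_{2\nu+2}. \tag{20}$$
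At order $\epsilon^0$ we have $1-\zeta/z_c=y^{1/\nu}+\cdots$, which is $O_2$. We apply the Lemma with $f^*=z_c$, $d=2$, $J=X_z(\zeta)$ and $j=2\nu-2$. It shows that the true $p$ is $O_2$.

By (20), the part $\bar p$ of $p$ of weight exactly two satisfies $\mathcal S[\bar p]=y$. Therefore
$$\bar p=\sum_k\hat p_k\,(B\epsilon)^{2k}\,y^{2\beta-2-2k\beta}.$$
The first definition in (4) now gives
$$F''=\frac{\partial_N^2}{2\cosh\partial_N-2}\;\frac12\log\frac{\kappa z}s={\rm const}-\frac p2+O_4. \tag{21}$$
Thus, for even $h$, the leading singular term of $\partial_s^2F^{(h)}$ is $-\frac12\hat p_{h/2}B^hy^{\beta\chi-2}$. It is nonzero by Appendix B. The coefficient of $s^{n-h}$ in this function is asymptotic to $n^2\kappa^{-2n}E_h(n)$. Equation (19) then proves Theorem 2(i).

### C. Non-orientable surfaces for $t\ge t_c$

Here $\gamma(1+3z_c)^2=1$. With $b_c=\gamma z_c$ we have
$$b=b_c(1-p),\qquad a=3b_c(1+p)+O_4 .$$
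At order $\epsilon^0$ this gives $\lambda+\lambda^{-1}-2=6y^{1/\nu}+\cdots$, with $0<\lambda<1$ for $0<s<s_c$. Hence
$$\log(b_cu^{(0)})=-\sqrt6\,y^{1/2\nu}+\cdots, \tag{22}$$
and the function (17) has leading weight two.

Take any series $u$ with this $u^{(0)}$ and with $b_cu=1+O_1$. Define $w=O_1$ and $\Phi_j$ by
$$\log(b_cu)=\frac{2\sinh\partial_N}{\partial_N}\,w,\qquad \Phi_j=\exp\Big(\frac{e^{j\partial_N}-1}{\partial_N}\,w\Big).$$
Then $b_cu_j=\Phi_{j+1}/\Phi_{j-1}$, and
$$\Phi_j=1+jw+\frac{j^2}2(w'+w^2)+\frac{j^3}6(w''+3ww'+w^3)+O_4 .$$
The left side of (7) at $N-2$, multiplied by $\Phi_{-3}$, equals
$$\Phi_{-3}-\frac{a_{-2}}{b_c}\Phi_{-1}+\frac{a_{-1}b_{-1}}{b_c^2}\Phi_1-\frac{b_{-1}b\,b_1}{b_c^3}\Phi_3 .$$
Up to $O_4$, the three fractions are $3(1+p-2p')$, $3$ and $1-3p$. So, up to $O_4$, the expression is
$$-8(w''+3ww'+w^3)+12pw+6p'=-4(\mathcal R'+2w\mathcal R),\qquad \mathcal R=2w'+w^2-\tfrac32p. \tag{23}$$
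This is $O_3$. The Lemma, with $f^*=1/b_c$, $d=1$ and $j=2$, shows that the true solution satisfies $b_cu=1+O_1$.

Let $\bar w$ be the weight-one part of its $w$, and let $\bar{\mathcal R}$ be the weight-two part of $\mathcal R$. By (23),
$$\bar{\mathcal R}'+2\bar w\bar{\mathcal R}=0 .$$
By (22), $\bar w^{(0)}=-\sqrt{3/2}\,y^{1/2\nu}\ne0$. A prime raises the order in $\epsilon$, so $\bar{\mathcal R}$ can have no lowest nonzero coefficient. Thus $\bar{\mathcal R}=0$. This is the Riccati equation in (8), and so
$$\bar w=\sum_k\hat w_k\,(B\epsilon)^k\,y^{\beta-1-k\beta}.$$

Finally, the second definition in (4) gives
$$\tilde F'=\frac{\partial_N}{2\sinh\partial_N}\Big[\log\big((1-\gamma)u\big)-\frac12\log\frac{\kappa z}s\Big]. \tag{24}$$
The right side equals ${\rm const}+w+O_2$. Thus the leading singular term of $\partial_s\tilde F^{(h)}$ is $\hat w_{h-1}B^{h-1}y^{\beta\chi-1}$, which is nonzero by Appendix B. The coefficient of $s^{n+1-h}$ in this function is asymptotic to $n\kappa^{-2n}\tilde E_h(n)$. Equation (19) proves Theorem 2(ii).

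### D. Non-orientable surfaces for $t<t_c$

Now $z_c=1/3$ and $\omega(z_c)=\omega_c\in(1,\infty)$. The functions $U$ and $\Lambda$ are holomorphic at $z_c$, and (17) has leading weight zero.

Take $u^*$ from (16), evaluated at the full series $z$. Since $z=z_c+O_2$, every term with at least two primes is $O_4$. So the left side of (7) is $O_4$ at $u^*$, and also at $u^*+O_4$. The Lemma, with $d=4$ and $j=0$, gives $u=u^*+O_4$. Since $y=O_4$, Eq. (24) becomes
$$\tilde F'={\rm const}-C_1p-C_2p'+O_4,$$
where, at $z=1/3$,
$$C_1=\frac12\Big(\frac{z\lambda_z}\lambda-\frac32\Big),\qquad C_2=z\Lambda_z=\frac{z\lambda_z(1+3\lambda)}{2(1-\lambda^2)} .$$

To evaluate these constants, differentiate $\lambda+1+\lambda^{-1}=\bar a/b$ and use $\lambda^{-1}-\lambda=(\bar a+b)/(b\omega)$. At $z=1/3$ this gives
$$\frac{z\lambda_z}\lambda=\omega_c\,\frac{\bar a-z\bar a_z}{\bar a+b}=\omega_c\,\frac{3/4-\gamma}{1/2-2\gamma/3}=\frac32\,\omega_c .$$
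Hence $C_1=\frac34(\omega_c-1)$ and $C_2=\frac38(\omega_c-1)(2\omega_c-1)$. Both are positive. By (21),
$$\tilde F'={\rm const}+2C_1F''+2C_2F'''+O_4 .$$

The series $F''$ is even in $\epsilon$, and each of its coefficients has a nonzero singular term of weight two. The series $F'''$ is odd, with nonzero terms of weight three. Thus $\partial_s\tilde F^{(2k+1)}$ has the same leading singular term as $2C_1\partial_s^2F^{(2k)}$. Likewise $\partial_s\tilde F^{(2k+2)}$ has that of $2C_2\partial_s^3F^{(2k)}$. Applying (19) proves Theorem 2(iii).

The signs of the prefactors in (i) and (ii) follow from Appendix B. The Gamma function there is negative only for $h=0$ in (i) and for $h=1$ in (ii). This completes the proof of Theorem 2. ∎

## V. THE TRANSITION WINDOW

We prove Theorem 3 by the method of coalescing saddle points [20]. Its hypothesis is equivalent to $6(\gamma-\frac14)(2n/5)^{1/3}\to\sigma$.

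Regard (15) and $\tilde F^{(2)}=\Lambda$ as functions of $z=\zeta$. The function
$$\frac{X(z)}z=\frac{1-\gamma^2(1-3z^2)(1+3z)^2}{(1+3z)^2}$$
has no zero in $|z|<1/3$ when $\gamma$ is near $1/4$. Therefore
$$n\kappa^{-2n}E_2(n)=\frac1{2\pi i}\oint\frac{dF^{(2)}}{X(z)^n},\qquad n\kappa^{-2n}\tilde E_2(n)=\frac1{2\pi i}\oint\frac{d\Lambda}{X(z)^n}, \tag{25}$$
for any contour in $|z|<z_c$ that winds once around $0$.

Put $p=1-3z$ and $p_*=2-\gamma^{-1/2}=O(n^{-1/3})$. Then $1-\gamma(1+3z)^2$ vanishes at $p=p_*$.

**The contour.** Let $\zeta_*$ be the function $\zeta$ for $\gamma=1/4$, and let $s_*=5/72$. For small $\delta>0$ it extends to the disc $|s|\le s_*+\delta$ slit along $[s_*,s_*+\delta]$. There $1-3\zeta_*\sim[36(s_*-s)]^{1/3}$ near $s_*$, and $1-|3\zeta_*|\ge c|1-3\zeta_*|$ throughout, for some $c>0$.

Take the image under $\zeta_*$ of the contour formed by the circle $|s-s_*|=R/n$, the two sides of the slit, and the outer circle. For a large fixed $R$, this image lies in $|z|<z_c(\gamma)$, and $|p|\ge2|p_*|$ on it.

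The part of $X(z)-X(1/3)$ that depends on $\gamma$ is $\gamma^2(p^2/3-p^3/9)$. Hence, on the images of the slit and the outer circle, and for large $n$,
$$|X(z)/X(1/3)|\ge1+c'|p|^3-C'n^{-1/3}|p|^2, \tag{26}$$
with positive constants $c'$ and $C'$.

**The limit.** Put $p=(5/2n)^{1/3}\eta$. We have
$$X(z)=X(\tfrac13)-\frac{1-16\gamma^2}{48}p^2-\Big(\frac1{48}+\frac{\gamma^2}9\Big)p^3+O(p^4).$$
Thus $[X(1/3)/X(z)]^n\to e^{\eta^3-\sigma\eta^2}$, and the point $p_*$ tends to $\eta=2\sigma/3$. From (15), and from $d\Lambda=\big[1-\frac3{2(1+\omega)}\big]\,d\log\omega$, we have uniformly on the contour
$$dF^{(2)}=-\Big[\frac1{12p}+\frac1{24(p-p_*)}+O(1)\Big]dp,\qquad d\Lambda=-\Big[\frac1{2(p-p_*)}+O(|p|^{-1/2})\Big]dp .$$
In the variable $\eta$ the contour runs from direction $\pi/3$ to direction $-\pi/3$, to the right of both poles. The bound (26) allows dominated convergence. A shift of $\eta$ by $2\sigma/3$ shows that the term with the pole at $p_*$ produces $I_*=e^{-4\sigma^3/27}I(-\sigma)$. So the two quantities in (25), multiplied by $X(1/3)^n$, converge to
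$$\tfrac1{12}I(\sigma)+\tfrac1{24}I_*\qquad\text{and}\qquad\tfrac12I_* .$$

The substitution $Y=\eta^2$ turns $I$ into a Laplace inversion integral. It gives $2I(\sigma)={\rm Prob}(S\le-\sigma)$, where $S$ is the $3/2$-stable variable with $\langle e^{-YS}\rangle=e^{Y^{3/2}}$. This variable has support $\mathbb R$ [21], so $I>0$. Since $\varrho=I(\sigma)/I_*$, the limit in Theorem 3 follows.

For $\sigma>0$, shift $\eta$ by $2\sigma/3$ and move the contour to the imaginary axis. This gives $e^{4\sigma^3/27}I(\sigma)=O(\sigma^{-3/2})$, while $I(-\sigma)\to1/2$ as $\sigma\to+\infty$. Thus $\varrho(\sigma)\to0$. The remaining assertions follow from $\varrho(-\sigma)=1/\varrho(\sigma)$. ∎

## VI. CONCLUDING REMARKS

Each cumulant of the walkers varies smoothly in time. The singularity at $t_c$ appears in the cumulants of high order, at a fixed order of the topological expansion. In that regime the GUE-to-GOE transition is the ordering transition of the local orientations.

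For $t>t_c$ the limiting probabilities $1/13$ and $7/607$ equal $t_g/(t_g+p_g)$ for $g=1,2$. Here $t_g$ and $p_g$ are the Bender–Canfield constants of orientable and non-orientable maps, tabulated in [8]. So these probabilities take their GOE values well before the final time.

For $t<t_c$, Theorem 2(iii) suggests a simple picture. A macroscopic orientation-reversing loop would force a long domain wall, so non-orientability is confined to small defects. A crosscap then gains a factor $n$ from its position, while a handle gains $n^{5/2}$. We have proved the resulting exponents, but not this geometric description.

Three restrictions should be noted. We have treated only quadrangulations, although (12) holds for any polynomial potential. The window has been computed only for $\chi=0$. Finally, our spins are local orientations. The Ising model with single-valued spins on non-orientable surfaces corresponds to a real symmetric two-matrix model, which is not solved here.

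## APPENDIX A: EXPANSION AT THE SINGULAR POINT

We prove (20). Let $z=z_c(1-p)$ with $p=O_2$, and let $\Delta=2\cosh\partial_N-2$. Equation (5) reads $v=[1-\Delta(zv)]/(1+3z)$. Iterating it expresses $v$ as a series in $p$ and its derivatives, with an even number of primes in each term. A monomial with $m$ factors of $p$ and $\ell$ primes is $O_{2m+\ell}$.

For $\gamma\ne1/4$, the right side of (14) is
$$s_c+\tfrac12z_c^2X_{zz}(z_c)\,p^2+\Big[\frac{2z_c^2}{(1+3z_c)^4}-6\gamma^2z_c^3\Big]p''+O_6 .$$
For $\gamma<1/4$ the two middle terms are
$$-\frac{1-16\gamma^2}{48}\Big(p^2-\frac23p''\Big).$$
For $\gamma>1/4$ they are
$$-6\gamma^2z_c^2(1-3z_c)\Big(p^2-\frac13p''\Big).$$
In both cases this is $-(s_c/A)\,\mathcal S[p]$.

For $\gamma=1/4$ we have $r=\frac16-\frac p{12}-\frac{p^2}{24}+O_6$ and $2z/(1+3z)^2=\frac16+O_4$. Up to $O_8$, the three displayed terms on the right of (14) are
$$s_c-\frac{p^3}{36},\qquad \frac{p''+pp''+p'^2}{72},\qquad -\frac{p''}{72}+\frac{pp''}{36}+\frac{p'^2}{144}.$$
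The only other monomial of weight below eight is $p''''$, and its coefficient comes from linearization. The linear part of $v$ is $\frac{3+\Delta}{2(6+\Delta)}p$. So the linear part of the right side of (6) is
$$\Big[\frac\Delta{12(6+\Delta)}-\frac{6\Delta+\Delta^2}{432}\Big]p=-\frac{p''''}{216}+O_8 .$$
The total is $s_c-\mathcal S[p]/36+O_8$, and $s_c/A=1/36$. Subtracting $s=s_c-y/B$ gives (20) in all cases.

## APPENDIX B: SIGNS OF THE AMPLITUDES

We show that $\hat p_k<0$ and $\hat w_k>0$ for all $k\ge1$.

**Painlevé I.** Let $\mathcal S[p]=p^2-\alpha p''$ with $\alpha>0$. Then $\hat p_1=-\alpha/8$. With $m_k=(5k-1)/2$, we have for $k\ge2$
$$2\hat p_k=\alpha\,m_{k-1}(m_{k-1}+1)\,\hat p_{k-1}-\sum_{i=1}^{k-1}\hat p_i\hat p_{k-i}.$$
The claim follows by induction.

**The $(3,4)$ equation.** Put $c_k=-\hat p_k$, $m_k=(7k-1)/3$ and $L_k=m_k(m_k+1)$. Direct substitution gives $c_1=1/12$ and $c_2=1925/11664$. For $k\ge3$, write $m=m_{k-1}$ and $L=L_{k-1}$. Equation (8) gives
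$$3c_k=\Big(\frac{3L}2-\frac m2-\frac13\Big)c_{k-1}-\frac16\Big(L-\frac{2m}3-\frac29\Big)L_{k-2}\,c_{k-2}+3\Sigma_1-\Sigma_2-\Sigma_3,$$
where, with all indices positive,
$$\Sigma_1=\sum_{i+j=k}c_ic_j,\qquad \Sigma_2=\sum_{i+j+\ell=k}c_ic_jc_\ell,\qquad \Sigma_3=\sum_{i+j=k-1}\Big(\frac32L_j+\frac34m_im_j\Big)c_ic_j .$$
We prove by induction that
$$\tfrac14L_{k-1}\le c_k/c_{k-1}\le\tfrac12L_{k-1}\qquad(k\ge2). \tag{B1}$$
This holds for $k=2$, since $L_1=6$.

Assume (B1) for all indices below $k$. We have $L_{2\ell}\ge2L_\ell$ for $\ell\ge1$. So, for $1\le i\le j$ with $i+j\le k$,
$$\frac{c_ic_j}{c_1c_{i+j-1}}\le\prod_{\ell=2}^i\frac{2L_{\ell-1}}{L_{\ell+j-2}}\le1 .$$
We also have $L_{k-2}c_{k-2}\le4c_{k-1}$ and $L_{k-2}\ge(k-1)(k-2)$. These bounds give
$$\Sigma_1\le\frac{k-1}{12}c_{k-1},\qquad \Sigma_2\le\binom{k-1}2c_1^2c_{k-2}\le2c_1^2c_{k-1}\le\Sigma_1,$$
$$\Sigma_3\le\frac94(k-2)L_{k-2}\,c_1c_{k-2}\le\frac34(k-2)\,c_{k-1}.$$
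Since $m\ge k-1$, the recursion yields
$$\frac{3c_k}{c_{k-1}}\le\frac{3L}2-\frac m2+\frac{k-1}4\le\frac{3L}2 .$$
Since $k-2=(3m-6)/7$ and $m\ge13/3$, it also yields
$$\frac{3c_k}{c_{k-1}}\ge\frac{5L}6-\frac m{18}-\frac5{27}-\frac34(k-2)\ge\frac{5L}6-\frac{2m}5\ge\frac{3L}4 .$$
This proves (B1), and hence $c_k>0$.

**The Riccati equation.** Put $\hat p_{k/2}=0$ for odd $k$. For $k\ge1$, Eq. (8) gives
$$2\hat w_0\hat w_k=\frac32\hat p_{k/2}+2\big[\beta-1-(k-1)\beta\big]\hat w_{k-1}-\sum_{i=1}^{k-1}\hat w_i\hat w_{k-i}.$$
Thus $\hat w_1=\beta-1>0$. For $k\ge2$ the right side is negative by induction. Since $\hat w_0<0$, we obtain $\hat w_k>0$.

## REFERENCES

[1] M. E. Fisher, J. Stat. Phys. **34**, 667 (1984).

[2] M. Katori and H. Tanemura, Phys. Rev. E **66**, 011105 (2002).

[3] A. Pandey and M. L. Mehta, Commun. Math. Phys. **87**, 449 (1983).

[4] M. Katori and N. Komatsuda, Phys. Rev. E **67**, 051110 (2003).

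[5] M. Mulase and A. Waldron, Commun. Math. Phys. **240**, 553 (2003).

[6] E. A. Bender and E. R. Canfield, J. Combin. Theory A **43**, 244 (1986); Z. Gao, Discrete Math. **123**, 47 (1993).

[7] E. Brézin and H. Neuberger, Nucl. Phys. B **350**, 513 (1991); G. R. Harris and E. J. Martinec, Phys. Lett. B **245**, 384 (1990).

[8] S. Garoufalidis and M. Mariño, J. Combin. Theory A **117**, 715 (2010).

[9] S. R. Carrell, arXiv:1406.1760; see also V. Bonzom, G. Chapuy and M. Dołęga, Algebr. Comb. **5**, 1363 (2022).

[10] V. A. Kazakov, Phys. Lett. A **119**, 140 (1986); D. V. Boulatov and V. A. Kazakov, Phys. Lett. B **186**, 379 (1987).

[11] E. Brézin, M. R. Douglas, V. Kazakov and S. H. Shenker, Phys. Lett. B **237**, 43 (1990); Č. Crnković, P. Ginsparg and G. Moore, *ibid.* **237**, 196 (1990); D. J. Gross and A. A. Migdal, Phys. Rev. Lett. **64**, 717 (1990).

[12] M. Duits, N. Hayford and S.-Y. Lee, SIGMA **21**, 079 (2025); arXiv:2606.27125.

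[13] M. Bousquet-Mélou, A. Carrance and B. Louf, arXiv:2504.00768.

[14] V. G. Knizhnik, A. M. Polyakov and A. B. Zamolodchikov, Mod. Phys. Lett. A **3**, 819 (1988); F. David, *ibid.* **3**, 1651 (1988); J. Distler and H. Kawai, Nucl. Phys. B **321**, 509 (1989).

[15] H. Widom, J. Stat. Phys. **94**, 347 (1999); M. Adler, P. J. Forrester, T. Nagao and P. van Moerbeke, *ibid.* **99**, 141 (2000).

[16] M. L. Mehta, Commun. Math. Phys. **79**, 327 (1981).

[17] N. G. de Bruijn, J. Indian Math. Soc. **19**, 133 (1955).

[18] B. Eynard, arXiv:hep-th/0210047.

[19] P. Flajolet and R. Sedgewick, *Analytic Combinatorics* (Cambridge University Press, 2009).

[20] C. Banderier, P. Flajolet, G. Schaeffer and M. Soria, Random Struct. Algorithms **19**, 194 (2001).

[21] V. M. Zolotarev, *One-Dimensional Stable Distributions* (American Mathematical Society, 1986).
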